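\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of the Transfer Neyman-Pearson Bound\\ for Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the generalization bound of Kalan, Neugut and Kpotufe for outlier detection with few abnormal samples from the target and additional ones from a source. Their proof combines symmetrization, contraction and McDiarmid's inequality with a case analysis around an auxiliary optimization problem. We give a short proof from first principles. One supermartingale controls the empirical errors, and one comparison between the learner's output and the source optimum gives the transfer rate. The procedure, assumptions and confidence level are unchanged, and the numerical constants improve. We also correct a missing exponent on the transfer coefficient in the original statement.
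\end{abstract}

\section{Introduction}
In outlier detection, samples from the \textit{common} class are plentiful and samples from the \textit{rare} class are not. A learner may therefore borrow rare-class data from a \textit{source} whose relevance to the \textit{target} is unknown. Kalan, Neugut and Kpotufe \cite{knk} proposed to minimize the empirical source error among hypotheses that meet the Type-I constraint and are nearly optimal on the target sample. Their main result \cite[Theorem 1]{knk} says that this procedure attains the better of a target rate and a transfer rate, without knowing which one is better.

In this work, we give a simpler proof of that theorem. The original proof has a probabilistic step and a deterministic step, and we simplify both.

The probabilistic step is a uniform deviation bound. In \cite{knk} it rests on three outside results: symmetrization, the Ledoux--Talagrand contraction inequality with absolute values \cite{lt}, and McDiarmid's inequality \cite{mcdiarmid}. We invoke none of them. Instead, we turn the Rademacher sum of the hypotheses into the centered sum of the losses, one term at a time. A three-line inequality shows that the resulting process is a supermartingale, and its tail bound is the required estimate.

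For the deterministic step, \cite{knk} introduces an auxiliary hypothesis, which minimizes the population target error under the empirical Type-I constraint. If the source optimum is close to it in target error, the source optimum is shown to be feasible. If not, the transfer rate is deduced from the target rate. We need neither this hypothesis nor a criterion for feasibility. If the procedure rejects the source optimum, then \emph{its output has beaten the source optimum on the target sample}. So the output is worse than the source optimum by at most the sampling error, while the rejection shows that this sampling error is smaller than the bias $\Delta$ of the source. This is the single line \eqref{eq:key} below. As a by-product of the shorter argument, the bias term drops from $4\Delta$ to at most $2\Delta$, and the factor $4$ in the target rate drops to $3$.

The complete proof is in Appendices \ref{app:prop} and \ref{app:thm1}. One coefficient in the statement of \cite{knk} needs a correction, which is explained in Remark \ref{rem:coefficient}.

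\section{Related Work}
Empirical risk minimization under a relaxed Type-I constraint goes back to \cite{cannon,scott}, and \cite{rigollet} treats convex surrogate losses. In traditional classification, \cite{hk19} introduces the transfer exponent, as well as the idea of minimizing source error subject to near-optimal target error. Minimax rates for Neyman-Pearson transfer with the $0$-$1$ loss are derived in \cite{kk}. More recently, \cite{kdnk} lets the common class shift too. That work analyzes a different procedure under convexity assumptions, and its bound holds up to a universal constant.

More relevant to our deterministic step are the confidence-set analyses of \cite{hk24,dk}. In particular, for linear regression, \cite{dk} already splits according to whether the source optimum is feasible, as we do. There the constraint set is first placed between two population sublevel sets, and the infeasible case costs the ratio of their levels. We bypass these inclusions by comparing the output directly with the rejected hypothesis.

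The deviation bound that we use is classical \cite{kp,bm}, and so are the devices in our proof of it. The exchange of two hypotheses in \eqref{eq:step} comes from the proof of the contraction inequality by Meir and Zhang \cite{mz}; see also \cite{maurer}. Potentials that keep the observed past and fill the future with random signs appear as relaxations in online learning \cite{rss}. The closing exponential-moment computation is that of Hoeffding and Azuma \cite{hoeffding,azuma}. Our contribution to this step is only to combine these devices into a single pass over the sample.

\section{Setup}
We work in the setting of \cite{knk}, with lighter notation. As in that paper, the optimizers named below are assumed to exist whenever their constraint sets are nonempty, and suprema over the hypothesis class are taken to be measurable.

\subsection{Neyman-Pearson Classification}
Let $\cH$ be a class of measurable functions $h:\mathcal{X}\to\mathbb{R}$, where $h$ declares $x$ an outlier if $h(x)\geq 0$. The common class has distribution $\mu_0$, so the Type-I error of $h$ is $\mu_0(h\geq 0)$. The aim is to miss few outliers while holding this error below a level $\alpha>0$. Both kinds of error are measured through a surrogate loss.

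\begin{definition}
A surrogate loss with constants $L,C>0$ is a non-decreasing $L$-Lipschitz function $\varphi:\mathbb{R}\to[0,\infty)$ such that $\varphi(0)=1$ and $\varphi(\pm h(x))\leq C$ for all $h\in\cH$ and $x\in\mathcal{X}$.
\end{definition}

\begin{definition}[Rademacher Complexity \cite{bm}]
For i.i.d.\ $X_i\sim\mu$ and independent uniform signs $\sigma_i$, let
\[
\mathfrak{R}_{n,\mu}(\cH)=\E\sup_{h\in\cH}\Big|\frac1n\sum_{i=1}^n\sigma_i h(X_i)\Big|.
\]
\end{definition}

\begin{assumption}\label{as:rad}
There is a constant $B_{\cH}$ such that $\mathfrak{R}_{n,\mu}(\cH)\leq B_{\cH}/\sqrt n$ for the size $n$ and distribution $\mu$ of each of the three samples below.
\end{assumption}

\subsection{Transfer Learning Setup}
The rare class has distribution $\mu_{1,S}$ in the source and $\mu_{1,T}$ in the target. The three surrogate errors are
\[
R_0(h)=\E_{\mu_0}\varphi(h(X)),\qquad
R_S(h)=\E_{\mu_{1,S}}\varphi(-h(X)),\qquad
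R_T(h)=\E_{\mu_{1,T}}\varphi(-h(X)).
\]
For $D\in\{S,T\}$, let $h^*_{D,\alpha}$ minimize $R_D$ over $\{h\in\cH:R_0(h)\leq\alpha\}$. Among source minimizers, \cite{knk} selects one with the largest target error; our proof works for any choice. The learner observes $n_0$, $n_S$ and $n_T$ i.i.d.\ points from $\mu_0$, $\mu_{1,S}$ and $\mu_{1,T}$. Writing $[u]_+=\max\{0,u\}$, the \textbf{target excess error} is
\[
\mathcal{E}_{1,T}(h)=\big[R_T(h)-R_T(h^*_{T,\alpha})\big]_+ .
\]

\begin{definition}[Transfer Exponent \cite{hk19,kk,knk}]\label{def:exponent}
Given $r>0$, a number $\rho>0$ is a transfer exponent with coefficient $c_\rho>0$ if every $h\in\cH$ with $R_0(h)\leq\alpha+r$ satisfies
\begin{equation}\label{eq:transfer}
\big[R_T(h)-R_T(h^*_{S,\alpha})\big]_+^{\rho}\leq c_\rho\,\big[R_S(h)-R_S(h^*_{S,\alpha})\big]_+ .
\end{equation}
\end{definition}

\section{Main Theoretical Results}
We first recall the procedure of \cite{knk} and then state the bounds.

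\subsection{Transfer Learning Optimization Procedure}
For $D\in\{0,S,T\}$, let $\hat R_D$ be the sample average corresponding to $R_D$. Fix $\delta\in(0,1)$ and set
\[
\tilde C=8B_{\cH}L+2C\sqrt{2\log(2/\delta)},\qquad \epsilon_D=\frac{\tilde C}{\sqrt{n_D}}.
\]

\begin{proposition}\label{prop}
Under Assumption \ref{as:rad}, for each $D\in\{0,S,T\}$, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}\big|\hat R_D(h)-R_D(h)\big|\leq\frac{2B_{\cH}L+C\sqrt{2\log(2/\delta)}}{\sqrt{n_D}}\leq\frac{\epsilon_D}{2}.
\]
\end{proposition}

Let $\hat h_T$ minimize $\hat R_T$ over $\{h\in\cH:\hat R_0(h)\leq\alpha+\epsilon_0/2\}$. The procedure returns
\begin{mdframed}
\begin{equation}\label{eq:procedure}
\hat h\in\argmin_{h\in\cH}\ \hat R_S(h)
\quad\text{s.t.}\quad
\hat R_T(h)\leq\hat R_T(\hat h_T)+2\epsilon_T,
\quad
\hat R_0(h)\leq\alpha+\epsilon_0/2.
\end{equation}
\end{mdframed}

\subsection{Upper Bounds on the Generalization Errors}
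The bias of the source is measured by
\[
\Delta=R_T(h^*_{S,\alpha})-R_T(h^*_{T,\alpha+\epsilon_0}),\qquad
\tilde\Delta=R_T(h^*_{S,\alpha})-R_T(h^*_{T,\alpha}),
\]
which satisfy $0\leq\tilde\Delta\leq\Delta$ by the definition of the target minimizers.

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{as:rad} holds, and that $\rho$ is a transfer exponent with coefficient $c_\rho$ for some $r\geq\epsilon_0$. With probability at least $1-3\delta$, the output of \eqref{eq:procedure} satisfies
\begin{align*}
&\mathcal{E}_{1,T}(\hat h)\leq\min\Big\{\tilde\Delta+\max\big\{(c_\rho\epsilon_S)^{1/\rho},\,\Delta\big\},\ 3\epsilon_T\Big\}
\leq\min\bigg\{c_\rho^{1/\rho}\Big(\frac{\tilde C}{\sqrt{n_S}}\Big)^{1/\rho}+2\Delta,\ \frac{3\tilde C}{\sqrt{n_T}}\bigg\},\\
&\mu_0(\hat h\geq 0)\leq R_0(\hat h)\leq\alpha+\epsilon_0.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:coefficient}
Theorem 1 of \cite{knk} has the same Type-I bound, and prints the excess error bound as $\min\{c_\rho\,\epsilon_S^{1/\rho}+4\Delta,\ 4\epsilon_T\}$. Its proof takes the $\rho$-th root of \eqref{eq:transfer} and continues to call the coefficient $c_\rho$. If the coefficient is understood in that way, as the one in the rooted inequality, then Theorem \ref{thm1} implies the printed bound for every exponent and every coefficient. If it is understood literally as in \eqref{eq:transfer}, then Theorem \ref{thm1} implies the printed bound whenever $c_\rho^{1/\rho}\leq c_\rho$, for instance when $\rho,c_\rho\geq 1$. Without some restriction the literal reading is false, as the example in Appendix \ref{app:example} shows.
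\end{remark}

The second theorem of \cite{knk}, which uses convexity to replace $\Delta$ by $\tilde\Delta$, follows in a few lines.

\begin{assumption}\label{as:convex}
The class $\cH$ and the loss $\varphi$ are convex, and some $h_0\in\cH$ has $R_0(h_0)\leq\alpha/2$.
\end{assumption}

\begin{theorem}\label{thm2}
If Assumption \ref{as:convex} also holds, then on the event of Theorem \ref{thm1},
\[
\mathcal{E}_{1,T}(\hat h)\leq\min\bigg\{c_\rho^{1/\rho}\Big(\frac{\tilde C}{\sqrt{n_S}}\Big)^{1/\rho}+\frac{2C\tilde C}{\alpha\sqrt{n_0}}+2\tilde\Delta,\ \frac{3\tilde C}{\sqrt{n_T}}\bigg\}.
\]
\end{theorem}
The constants $2,2,3$ here take the place of $8,4,4$ in \cite[Theorem 2]{knk}, and Remark \ref{rem:coefficient} applies again.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}
Let $X_1,\dots,X_n$ be the sample in question, and let $\ell(u)$ be $\varphi(u)$ if $D=0$ and $\varphi(-u)$ otherwise. We use only that $\ell$ is $L$-Lipschitz and that the values $\ell(h(x))$ lie in an interval of length $C$. The same is true of $-\ell$, so it suffices to bound $\sup_h(\hat R_D(h)-R_D(h))$ with probability $1-\delta/2$.

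Put $\xi_h(x)=\ell(h(x))-\E\,\ell(h(X_1))$, and for $0\leq k\leq n$ define
\[
V_k=\E\bigg[\sup_{h\in\cH}\Big\{\sum_{i\leq k}\xi_h(X_i)+2L\sum_{i>k}\sigma_ih(X_i)\Big\}\ \bigg|\ X_1,\dots,X_k\bigg].
\]
These are finite, since $\E\sup_h|h(X_1)|\leq n\mathfrak{R}_{n,\mu}(\cH)$ by Jensen's inequality. At the two ends, $V_0\leq 2LB_{\cH}\sqrt n$ and $V_n=n\sup_h(\hat R_D(h)-R_D(h))$.

We claim that $(V_k)$ is a supermartingale. Fix $(X_i,\sigma_i)$ for all $i\neq k$, and let $a(h)$ be the sum of the terms with $i\neq k$, which is the same in $V_k$ and $V_{k-1}$. With expectations over $(X,\sigma)=(X_k,\sigma_k)$,
\begin{align}
2\,\E\sup_h\{a(h)+\xi_h(X)\}
&\leq\E\sup_h\{a(h)+2\ell(h(X))\}+\E\sup_g\{a(g)-2\ell(g(X))\}\nonumber\\
&\leq\E\sup_{h,g}\{a(h)+a(g)+2L|h(X)-g(X)|\}\nonumber\\
&=2\,\E\sup_h\{a(h)+2L\sigma h(X)\}.\label{eq:step}
\end{align}
The first line splits $2a(h)+2\xi_h(X)$ into $a(h)+2\ell(h(X))$ and $\E[a(h)-2\ell(h(X))]$, and uses $\sup\E\leq\E\sup$. The second is the Lipschitz property. For the third, the absolute value can be dropped because $h$ and $g$ may be exchanged, and the supremum then separates into the cases $\sigma=1$ and $\sigma=-1$. Averaging \eqref{eq:step} over the variables with $i>k$ proves the claim.

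Hence $V_n\leq V_0+\sum_{k=1}^n Z_k$, where $Z_k=V_k-\E[V_k\mid X_1,\dots,X_{k-1}]$. Changing $X_k$ moves $V_k$ by at most $C$, so $|Z_k|\leq C$. Since $Z_k$ has conditional mean zero, convexity of the exponential gives $\E[e^{\lambda Z_k}\mid X_1,\dots,X_{k-1}]\leq\cosh(\lambda C)\leq e^{\lambda^2C^2/2}$. For $u=C\sqrt{2n\log(2/\delta)}$ and $\lambda=u/(nC^2)$, Markov's inequality yields
\[
\mathbb{P}\big(V_n>2LB_{\cH}\sqrt n+u\big)\leq e^{-\lambda u+n\lambda^2C^2/2}=\delta/2.
\]
Dividing by $n$ finishes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}
With probability at least $1-3\delta$, the bound of Proposition \ref{prop} holds for all three samples. On this event, any difference $R_D(h)-R_D(g)$ is within $\epsilon_D$ of $\hat R_D(h)-\hat R_D(g)$.

\medskip\noindent\textbf{Part 1) Type-I error.}
Since $|\hat R_0-R_0|\leq\epsilon_0/2$, both $h^*_{S,\alpha}$ and $h^*_{T,\alpha}$ satisfy $\hat R_0\leq\alpha+\epsilon_0/2$, and both $\hat h$ and $\hat h_T$ satisfy $R_0\leq\alpha+\epsilon_0$. Also $\mu_0(\hat h\geq 0)\leq R_0(\hat h)$, because $\varphi\geq 1$ on $[0,\infty)$.

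\medskip\noindent\textbf{Part 2) Target rate.}
We have $\hat R_T(\hat h)\leq\hat R_T(\hat h_T)+2\epsilon_T\leq\hat R_T(h^*_{T,\alpha})+2\epsilon_T$, so $\mathcal{E}_{1,T}(\hat h)\leq 3\epsilon_T$.

\medskip\noindent\textbf{Part 3) Transfer rate.}
If $h^*_{S,\alpha}$ is feasible in \eqref{eq:procedure}, then $\hat R_S(\hat h)\leq\hat R_S(h^*_{S,\alpha})$. Thus $R_S(\hat h)-R_S(h^*_{S,\alpha})\leq\epsilon_S$, and \eqref{eq:transfer}, which applies since $r\geq\epsilon_0$, gives $R_T(\hat h)-R_T(h^*_{S,\alpha})\leq(c_\rho\epsilon_S)^{1/\rho}$. Otherwise $\hat R_T(h^*_{S,\alpha})>\hat R_T(\hat h_T)+2\epsilon_T\geq\hat R_T(\hat h)$, and therefore
\begin{equation}\label{eq:key}
R_T(\hat h)-R_T(h^*_{S,\alpha})\ <\ \epsilon_T\ <\ R_T(h^*_{S,\alpha})-R_T(\hat h_T)\ \leq\ \Delta,
\end{equation}
where the last step uses $R_0(\hat h_T)\leq\alpha+\epsilon_0$. In either case, adding $\tilde\Delta$ gives the bound.\hfill$\square$

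\section{Proof of Theorem \ref{thm2}}
We use the mixing idea of \cite{rigollet,knk}, for which a single mixture suffices. Let $\theta=\epsilon_0/(\epsilon_0+\alpha/2)$ and $h=(1-\theta)h^*_{T,\alpha+\epsilon_0}+\theta h_0\in\cH$. By convexity, $R_0(h)\leq(1-\theta)(\alpha+\epsilon_0)+\theta\alpha/2=\alpha$, so
\[
R_T(h^*_{T,\alpha})\leq R_T(h)\leq R_T(h^*_{T,\alpha+\epsilon_0})+\theta C.
\]
Hence $\Delta\leq\tilde\Delta+2C\epsilon_0/\alpha$, and we substitute this into the first bound of Theorem \ref{thm1}.\hfill$\square$

\section{More Details on the Transfer Coefficient (Remark \ref{rem:coefficient})}\label{app:example}
This example, which the proofs above do not use, shows that the bound $c_\rho\,\epsilon_S^{1/\rho}+4\Delta$ can fail when $c_\rho$ is the coefficient in \eqref{eq:transfer}.

Let $\mathcal{X}=\{1,2,3,4\}$ and $\varphi(u)=[1+u]_+$. Let $\mu_0$ and $\mu_{1,T}$ be the point masses at $1$ and $2$, and let $\mu_{1,S}$ be uniform on $\{3,4\}$. With $t=1/25$, let $\cH$ consist of the two functions with values
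\[
h_1=(-1,\ 1,\ 1,\ 1/2),\qquad h_2=(-1,\ 1-t,\ 0,\ 1).
\]
We may take $L=1$ and $C=2$. We may also take $B_{\cH}=2$, since each function contributes at most $1/\sqrt n$ to the Rademacher complexity. The errors $(R_0,R_S,R_T)$ are $(0,1/4,0)$ for $h_1$ and $(0,1/2,t)$ for $h_2$. So $h_1$ is the source and target optimum at every level, $\Delta=0$, and \eqref{eq:transfer} holds for every $r$ with $\rho=2$ and $c_\rho=4t^2$.

Take $n_0=n_S=n_T=1$ and $\delta=1/10$, so that $16<\tilde C<26$. Both functions are feasible in \eqref{eq:procedure}. With probability $1/2>3\delta$ the source sample is the point $4$, in which case $\hat h=h_2$ and
\[
\mathcal{E}_{1,T}(\hat h)=t>4t^2\sqrt{26}>c_\rho\,\epsilon_S^{1/\rho}+4\Delta.
\]

\end{document}
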